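# Learning Markov chains from noisy output below and above channel capacity

Claude

*Autonomous unpublished manuscript*

## Abstract

Text, speech and DNA are often available only with errors. Angluin and Csűrös showed that a Markov chain of memory length $\ell$ can be learned through a known memoryless channel, at the price of a factor exponential in $\ell$ in the sample size. We ask when this price has to be paid for symmetric noise. We first consider any chain with variable memory length whose output can be corrected accurately by someone who knows the chain. Such a chain can be learned from noisy output alone, without knowing the noise rate, from a sample nearly linear in the number of states and polynomial in $\ell$.

We then study random chains with $n$ states and uniform stationary distribution, and find a sharp threshold at channel capacity. If the entropy rate is below capacity, then $n\,\mathrm{polylog}\,n$ noisy symbols suffice, essentially as many as without noise. If it is above capacity, then every learner loses a factor $2^{\ell E}$ with an explicit $E>0$. When all states have the same next symbol distribution up to a shift, we determine the sample size up to polylogarithmic factors, from capacity to a second critical point. The learning algorithm is based on data compression and is not efficient in time.

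## 1 Introduction

A statistical model of a language or a genome must often be built from corrupted data. The redundancy of the source then plays two roles. It is what we want to learn, and it is what would let us remove the errors if we already knew it. It is not clear whether a learner who starts with no model can profit from the second role.

Ron, Singer and Tishby [15] gave a polynomial time algorithm for learning Markov chains with variable memory length from clean data. Angluin and Csűrös [2] adapted it to noisy data by inverting the channel on strings of length $\ell+1$, where $\ell$ is the memory length. Their sample bound has a factor exponential in $\ell$, and their method needs a very accurate value of the noise rate. They asked whether data compression methods could do better, what lower bounds hold, and whether the noise rate has to be known.

In this paper we address the three questions together. We show that the exponential factor and the knowledge of the noise rate are both unnecessary for every chain whose output can be corrected accurately. For a class of random chains over $m$ letters, we show that the exponential factor is absent below channel capacity and unavoidable above it. Suppose that the next symbol distributions are shifts of one vector $p$, and that the noise has distribution $w$. Above capacity, the optimal sample size is then

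$$m^\ell\cdot 2^{\ell\lambda h_{1+\lambda}(w)},\qquad\text{where}\quad h_{1+\lambda}(p)+h_{1+\lambda}(w)=\log m,$$

up to powers of $\ell$, whenever this equation has a root $\lambda\in(0,1]$. Here $h_\alpha$ is the Rényi entropy. It is essential that sample strings may be longer than $\ell+1$. With strings of length $\ell+1$, an exponential factor is necessary at every positive noise rate.

Collet, Galves and Leonardi [5] and Garcia and Moreira [9] recovered the context tree of a chain under small noise, and Dumont [8] proved consistency of an estimator for hidden chains. De, Saks and Tang [7] learned distributions of small support through noise in polynomial time. The works closest to ours concern other models. Motahari *et al.* [13] found that noise below a threshold costs nothing in shotgun sequencing. Romanov, Bendory and Ordentlich [14] showed that capacity is the threshold for learning a Gaussian mixture with random centers, and suggested that decodability governs the difficulty of learning. Above capacity, they proved a loss of order $\sqrt{\log k/\log\log k}$ for $k$ centers. In a chain there is no list of independent codewords, since the same table is used at every step. We know of no earlier threshold or matching exponents for this case.

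Several of our tools are borrowed. Inverting the channel at a single position is the basis of the universal denoiser of Weissman *et al.* [17]. Lemma 3.1 adapts the analysis of Barron and Cover [3]. The analysis of paths that split and merge follows the theory of trellis codes [16], and the truncated second moment in the lower bound follows the theory of channel resolvability [11].

Section 2 fixes the framework. Section 3 gives the algorithm and its guarantee for correctable chains. Section 4 introduces random chains and states the main theorems, which are proved in Sections 5 and 6. Two longer lemmas are proved in the Appendix.

## 2 Suffix automata and noise

### 2.1 Machines and hypotheses

The alphabet is $\Sigma=\mathbb Z_m$ with $m\ge2$. We write $\log$ for the base 2 logarithm and $\ln$ for the natural one.

An $\ell$-PFSA (probabilistic finite suffix automaton) has states labeled by a suffix-free set of strings of length at most $\ell$, an initial distribution, and next symbol probabilities $\gamma(q,\sigma)$. After emitting $\sigma$ in state $q$, it moves to the state labeled by a suffix of $q\sigma$, which is required to exist. Every $s\in\Sigma^\ell$ therefore has exactly one label as a suffix, and we may write $\gamma(s,\cdot)$. The machine is *stationary* if its initial distribution is invariant.

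**Definition 2.1** *Let $D_L[M\|H]$ be the relative entropy between the laws of the first $L$ symbols of $M$ and $H$. The hypothesis $H$ is $\epsilon$-good for $M$ if $D_L[M\|H]<L\epsilon$ for all $L\ge1$.*

We write $\mathrm{TV}$ for total variation distance. If $a,b$ are probability vectors and all entries of $b$ are at least $1/G$, then

$$D[a\|b]\le \mathrm{TV}(a,b)\log(eG).\tag{1}$$

Indeed, $a_i\ln(a_i/b_i)\le(a_i-b_i)(\ln G+1)$ when $a_i>b_i$, and the other terms are not positive.

Let $\mathrm{Hel}(P,Q)^2=\sum_y(\sqrt{P(y)}-\sqrt{Q(y)})^2$ and $\|Q-P\|_\Omega=\sum_{y\in\Omega}|Q(y)-P(y)|$. The Cauchy–Schwarz inequality gives

$$\|Q-P\|_\Omega\le 2\,\mathrm{Hel}(P,Q)\sqrt{P(\Omega)}+\mathrm{Hel}(P,Q)^2.\tag{2}$$

### 2.2 Noise model

The learner sees $Y_t=X_t+Z_t$, where $X$ is the output of the machine. The $Z_t$ are independent with distribution

$$w(0)=1-\nu,\qquad w(a)=\nu/(m-1)\quad(a\ne0),$$

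where $0<\nu<1-1/m$. The capacity of this channel is $C=\log m-h(w)$, where $h(\cdot)$ is Shannon entropy. For any law $Q$ on clean strings, $Q^*$ is the law of the noisy string at the true rate $\nu$. We also write $Q$ for the joint law of $(X,Y)$.

As computed in [2], the inverse of the noise matrix has $1+\theta$ on the diagonal and $-\theta/(m-1)$ elsewhere, where $\theta=\nu/(1-\frac m{m-1}\nu)$. Put $\zeta=1+2\theta$. We shall invert the noise only at a few positions at a time.

**Lemma 2.1** *Let $P,Q$ be laws on $\Sigma^L$, let $D$ be a set of positions, and let $y$ assign letters to the other positions. Then*

$$\sum_{a\in\Sigma^D}\bigl|(Q-P)(X_D=a,\,Y_{D^c}=y)\bigr|\le\zeta^{|D|}\sum_{a\in\Sigma^D}\bigl|(Q^*-P^*)(Y_D=a,\,Y_{D^c}=y)\bigr|.$$

PROOF. The vector on the left is obtained from the one on the right by the $|D|$-th Kronecker power of the inverse noise matrix. The absolute row and column sums of that power are $\zeta^{|D|}$. ∎

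**Notation — summary**

- $m$, $\ell$, $n$: alphabet size, memory length, number of states
- $\nu$, $w$, $C$: noise rate, noise distribution, capacity
- $P$, $P^*$: clean and noisy laws of the target
- $N$, $L$: number and length of the independent sample strings
- $h_\alpha(p)=\frac1{1-\alpha}\log\sum_ap(a)^\alpha$: Rényi entropy
- $[u,u']$: the positions $u,\dots,u'$

## 3 Learning when noise can be removed

### 3.1 Algorithm

The input consists of $m,\ell,n$, a confidence parameter $\delta$, and $N$ noisy strings of length $L$. Put $G=2N(n+2Lm)$.

**(I)** List all *candidates*. A candidate is an $\ell$-PFSA with at most $n$ states, whose probabilities are positive multiples of $1/G$, together with a noise rate $(1-1/m)i/G$, where $0\le i\le G$. Call the list $\mathcal H$ and put $\kappa=1+2\ln(|\mathcal H|/\delta)$.

**(II)** For each candidate, compute the code length of the sample, that is, minus the natural logarithm of its probability.

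**(III)** Keep the candidates whose code length is within $\kappa$ of the shortest.

**(IV)** Among these, return a candidate $(\hat M,\hat\nu)$ with the largest noise rate.

The labels determine the transitions, so for fixed $m$,

$$\kappa=O\bigl(n(\ell+\log G)+\log(1/\delta)\bigr).$$

Suppose that $\hat\nu\ge\nu$. The quantity $1-\frac m{m-1}\nu$ is multiplicative when symmetric channels are composed. Hence noise of rate $\hat\nu$ is symmetric noise $Z^+$ of some rate $\nu_+\le1-1/m$, followed by noise of rate $\nu$. Moreover, $\hat\nu-\nu\le\nu_+$.

Let $\hat X$ be the output of $\hat M$, and let $Q_+$ be the law of $X=\hat X+Z^+$. The noisy law of the returned candidate is then $Q_+^*$.

**Lemma 3.1** *Let the target be an $\ell$-PFSA with at most $n$ states. With probability at least $1-\delta$, we have $\hat\nu\ge\nu$ and $\mathrm{Hel}(Q_+^*,P^*)^2\le2\kappa/N$.*

PROOF. A probability vector $q$ with $r$ entries can be rounded to positive multiples of $1/G$ that are at least $(1-r/G)q_a$. Take $(\lfloor(G-r)q_a\rfloor+1)/G$ and add the remainder to one entry. Round the target in this way and round $\nu$ upward. The likelihood of the resulting candidate is at least $1-N(n+2Lm)/G=1/2$ times the true likelihood.

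For any candidate, let $\mathcal L$ be the ratio of its likelihood to the true one, and let $d$ be the Hellinger distance of its noisy law from $P^*$. Then $\mathbb E\sqrt{\mathcal L}\le e^{-Nd^2/2}$. By Markov's inequality and a union bound, with probability at least $1-\delta$ all candidates satisfy

$$\ln\mathcal L\le\kappa-1-Nd^2.$$

The rounded target has $\ln\mathcal L\ge-1$, so it is kept, and $\hat\nu\ge\nu$. Every kept candidate has $\ln\mathcal L\ge-1-\kappa$, and hence $Nd^2\le2\kappa$. ∎

The next lemma will show that the noise rate is not overestimated by much.

**Lemma 3.2** *Under $Q_+$, given $Y$ and all $X_t$ with $t\neq i$, every guess of $X_i$ is wrong with probability at least $\nu_+\nu/(m-1)$.*

PROOF. Condition on $\hat X$ as well. The probability that $X_i=a$ is proportional to $\mathbb P\{Z_i^+=a-\hat X_i\}\,w(Y_i-a)$. Each of these weights is at least $\nu_+\nu/(m-1)^2$, and their sum is at most 1. There are $m-1$ letters other than the guess. ∎

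### 3.2 Sample size

**Definition 3.1** *The residual error of a stationary machine at radius $k$ is the minimum of $\mathbb P\{g(Y_{i-k},\dots,Y_{i+k})\ne X_i\}$ over all functions $g$.*

The corrector $g$ may depend on the machine and on $\nu$. The learner does not know it.

**Theorem 3.1** *Let $M$ be any stationary $\ell$-PFSA with at most $n$ states and residual error $\eta$ at radius $k$. Run the algorithm with $L=2k+\ell+1$, and let $H$ be $\hat M$ started from its state distribution after $k$ steps. With probability at least $1-\delta$, we have $|\hat\nu-\nu|=O(\eta+\sqrt{\kappa/N})$, and $H$ is $\epsilon$-good with*

$$\epsilon=O\Bigl(\bigl(\eta+\sqrt{\kappa/N}\bigr)\,\ell\log G\Bigr).$$

*The constants depend only on $m$ and $\nu$.*

Thus, apart from logarithmic factors, $n\ell^3/\epsilon^2$ strings suffice whenever $\eta$ is below $\epsilon/\ell$.

PROOF OF THEOREM 3.1. Let $\Delta=\|Q_+^*-P^*\|_1$. By Lemma 3.1 and Equation (2), $\Delta=O(\sqrt{\kappa/N})$.

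Apply Lemma 2.1 with $D=\{i\}$, and then generate $Y_i$ from $X_i$. This shows that the laws of $(X_i,Y)$ under $P$ and $Q_+$ differ by at most $\zeta\Delta$ in $L_1$. The corrector of the *target* therefore has error at most $\eta+\zeta\Delta$ under $Q_+$, at each position of the block $[k+1,k+\ell+1]$. Lemma 3.2 gives $\nu_+=O(\eta+\Delta)$, which proves the first claim.

On this block, compare in turn the laws of $X$ under $P$, the corrected string under $P$, the corrected string under $Q_+$, $X$ under $Q_+$, and $\hat X$. The total variation distances of the four steps add up to at most

$$\tau=(\ell+1)\eta+\Delta+(\ell+1)(\eta+\zeta\Delta)+(\ell+1)\nu_+ .$$

So the laws of the first $\ell+1$ symbols of $M$ and $H$ are within $\tau=O(\ell(\eta+\Delta))$.

For $t\le\ell+1$, the two conditional laws of the $t$-th symbol are then within $2\tau$, on average over the prefix drawn from $M$. By Equation (1), the $t$-th term in the chain rule for relative entropy is at most $2\tau\log(eG)$. Both machines have memory at most $\ell$ and $M$ is stationary, so all later terms equal the $(\ell+1)$-st. ∎

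REMARK. By Fano's inequality, the residual error can be small only if the entropy rate is at most about $C$. This suggests capacity as the limit of learning at no extra cost. □

## 4 Random chains and channel capacity

### 4.1 Model class

Let $\Pi$ be a distribution on probability vectors over $\Sigma$. We assume that it is invariant under cyclic shifts and is not concentrated on the uniform vector.

**Definition 4.1** *A random table $F$ assigns to each $c\in\Sigma^{\ell-1}$ an independent row $p_c$ drawn from $\Pi$. The machine $M_F$ has the $n=m^\ell$ states $\Sigma^\ell$, the uniform initial distribution, and next symbol probabilities*

$$\gamma(ac,\sigma)=p_c(\sigma-a)\qquad(a,\sigma\in\Sigma,\ c\in\Sigma^{\ell-1}).$$

Since $\sum_ap_c(\sigma-a)=1$, the machine is stationary. For $m=2$, every chain of order $\ell$ with uniform stationary distribution has this form. The entropy rate is the average of $h(p_c)$, which concentrates at $\bar h=\mathbb E\,h(p)$.

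We call $\Pi$ *homogeneous* if it is the law of a uniformly random shift of one vector $p$. In that case we identify the table with a uniformly random function $f:\Sigma^{\ell-1}\to\Sigma$, and

$$X_t=X_{t-\ell}+f(X_{t-\ell+1}\cdots X_{t-1})+\xi_t,\tag{3}$$

where the *innovations* $\xi_t$ are independent with law $p$. This is a nonsingular feedback shift register [10] with a random input. For fixed innovations, each step permutes the states.

### 4.2 How much does noise cost?

Let $W=m\,p(\xi)$, where $p$ is drawn from $\Pi$ and $\xi$ from $p$. Let $Z$ be independent of $W$ with law $w$. For $t\ge0$ define

$$\varphi(t)=\ln\mathbb E\bigl(W\,w(Z)\bigr)^t=\ln\Bigl(m^t\;\mathbb E\sum_ap(a)^{1+t}\;\sum_aw(a)^{1+t}\Bigr).$$

This function is strictly convex, with $\varphi(0)=0$ and $\varphi'(0)=(C-\bar h)\ln2$. Put

$$\lambda=\max\{t\in[0,1]:\varphi(t)\le0\},\qquad E=-\log\sum_aw(a)^{1+\lambda}.\tag{4}$$

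Then $E=0$ if $\bar h\le C$, and $E>0$ if $\bar h>C$. In all cases $E\le h_2(w)<\log m$.

From now on $m,\Pi,\nu$ are fixed, constants may depend on them, and $\ell$ is sufficiently large. Probabilities of success are taken over both the table and the sample. Put $\epsilon_0=(\log m-\bar h)/4$.

**Theorem 4.1** *There is a constant $c$ with the following property. Suppose that a learner receives independent noisy strings of any prescribed lengths, possibly a single long string, and outputs an $\epsilon_0$-good hypothesis with probability at least $1/2$. Then the total length of the strings is at least*

$$n\,2^{\ell E}\,\ell^{-c}.$$

*This holds even if the learner knows $\Pi$ and $\nu$ and may output an arbitrary random process.*

**Theorem 4.2** *Suppose that either*

1. *$\bar h<C$, or*
2. *$\bar h>C$, $\Pi$ is homogeneous, and $h_2(p)+h_2(w)\le\log m$.*

*For every $a>0$ there is a constant $c$ with the following property. Run the algorithm of Section 3.1, with $\delta=1/n$, on*

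$$N=\lceil n\,2^{\ell E}\,\ell^{c}\rceil$$

*strings of any length $L$ with $c\ell\le L\le\ell^2$. Let $H$ be $\hat M$ started from the state of a uniformly random string in $\Sigma^\ell$. With probability at least $1-\ell^{-a}$, the hypothesis $H$ is $\ell^{-a}$-good and $|\hat\nu-\nu|\le\ell^{-a}$.*

The algorithm uses neither $\Pi$ nor $\nu$. In both cases of Theorem 4.2 we have $\varphi(\lambda)=0$ and $\varphi'(\lambda)>0$. In the second case, $\varphi(\lambda)=0$ is the equation given in the Introduction.

REMARK. For $m=2$ and uniformly distributed rows, the threshold $\bar h=C$ is at $\nu\approx0.048$. For the homogeneous class with $p=(0.9,0.1)$ it is at $\nu\approx0.12$, and the two theorems match up to $\nu\approx0.266$. The table lists, for this $p$, the coefficient of $\ell$ in the base 2 exponent of the noise factor.

| $\nu$ | upper bound of [2] | necessary with $L=\ell+1$ (Theorem 5.1) | optimal value $E$ |
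|---|---|---|---|
| 0.10 | 0.34 | 0.29 | 0 |
| 0.20 | 0.83 | 0.56 | 0.28 |
| 0.25 | 1.17 | 0.68 | 0.58 |

□

### 4.3 Paths and their competitors

Both proofs use windows of length $K$, where $\ell<K=O(\ell)$. For $x\in\Sigma^K$ and $\ell<t\le K+1$, the *context* at time $t$ is $c_t(x)=x_{t-\ell+1}\cdots x_{t-1}$. We call $x$ *simple* if these contexts are distinct. The *rows of $x$* are the rows $p_{c_t(x)}$ with $t\le K$. We have

$$P(x)=m^{-K}\prod_{t=\ell+1}^KW_t(x),\qquad W_t(x)=m\,p_{c_t(x)}(x_t-x_{t-\ell}).\tag{5}$$

**Lemma 4.1** *Draw the table, then $X\in\Sigma^K$, and independently the noise.*

1. *Each simple string has probability $m^{-K}$. Given that $X$ equals this string, the $W_t(X)$ are independent copies of $W$.*
2. *For $q\le\ell-1$, the probability that some string of length $q$ occurs twice in $X$ is at most $K^2m^{-q}$. For homogeneous $\Pi$ this also holds given the innovations.*

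PROOF. For a fixed simple $x$, the $W_t(x)$ are independent copies of $m\,p(0)$, which has mean 1. Weighting their law by Equation (5) gives total mass $m^{-K}$ and turns each of them into a copy of $W$. In the homogeneous case, given the innovations, the event $X=x$ prescribes $\ell$ initial symbols and $K-\ell$ different entries of $f$. So it again has probability $m^{-K}$.

Strings with no repeat of length $q$ are simple. Their total probability is thus the same as under the uniform law, where two given windows of length $q$ agree with probability $m^{-q}$. ∎

Fix a set $J\subseteq[1,K]$ of *pinned* positions. The *view* $V\in\Sigma^K$ equals $X$ on $J$ and $Y$ elsewhere. Views are used only in the analysis. For a pair $(x,v)$ with $x_J=v_J$, put $z=v-x$, and define the *score* of an interval $I=[u,u']$ by

$$R(I)=\prod_{t=u+\ell}^{u'}W_t(x)\prod_{i\in I\setminus J}w(z_i).$$

In particular, $P(x,v)=m^{-K}R([1,K])$.

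A *pattern* $\mathcal I$ is a possibly empty family of disjoint intervals of length at least $\ell-1$. Its score is $R(\mathcal I)=\prod_{I\in\mathcal I}R(I)$. There are at most $(K^2+1)^{K/(\ell-1)}=\ell^{O(1)}$ patterns.

The pattern of a string $x'$ consists of the maximal intervals on which $x'$ agrees with $x$ and which have length at least $\ell-1$. We call $x'$ *aligned* with $x$ if $c_t(x')=c_u(x)$ implies $t=u$.

**Lemma 4.2** *Fix $(x,v)$ with $x$ simple. Let $\mathcal X$ be a fixed set of simple strings that are aligned with $x$ and agree with $x$ on $J$. Then*

$$\mathbb E\Bigl[m^K\sum_{x'\in\mathcal X}P(x',v)\Bigm|\text{rows of }x\Bigr]\le m^{2K/(\ell-1)}\sum_{\mathcal I}R(\mathcal I),$$

*where $\mathcal I$ runs over the patterns that occur in $\mathcal X$.*

PROOF. Consider Equation (5) for $x'$. The factors with $c_t(x')\ne c_t(x)$ use distinct rows on which we have not conditioned, so their product has mean 1. Every other factor has its context inside an interval $[u,u']$ of the pattern, so that $u+\ell-1\le t\le u'+1$. Such a factor equals $W_t(x)$ if $u+\ell\le t\le u'$, and is at most $m$ at the two extreme times. Finally, the sum of $\prod_{i\notin J}w(v_i-x_i')$ over all $x'$ with pattern $\mathcal I$ is at most $\prod_{I\in\mathcal I}\prod_{i\in I\setminus J}w(z_i)$. ∎

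REMARK. The scores explain Equation (4). A path stands out from its competitors when its score exceeds 1. Its first $\ell$ positions contribute only factors $w(z_i)<1$. After that, the logarithm of the score is a random walk with drift $\varphi'(0)$. Below capacity the walk makes up the initial loss. Above capacity it does so with probability about $2^{-\ell E}$. □

## 5 Lower bounds on sample size

### 5.1 Strings of arbitrary length

Let $\rho_F$ be $\ln m$ minus the entropy rate, in nats, of the noisy process $Y$. By stationarity, the relative entropy of a noisy string of length $L$ from the uniform law is at most $L\rho_F$.

**Lemma 5.1** $\ \mathbb E\,\rho_F\le\ell^{O(1)}2^{-\ell E}$.

(Proof in Appendix.)

**Lemma 5.2** *If a learner outputs an $\epsilon_0$-good hypothesis with probability at least $1/2$, then the mutual information between $F$ and the sample is $\Omega(n/\ell^2)$.*

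PROOF OF THEOREM 4.1. The mutual information is at most the expected relative entropy of the sample, given $F$, from the uniform law. This is at most $\mathbb E\rho_F$ times the total length. Now apply Lemmas 5.1 and 5.2. ∎

PROOF OF LEMMA 5.2. Fix a hypothesis $H$, and let $H(x)$ be its law on $\Sigma^{2\ell}$. Put

$$\Phi(F)=\sum_{x\in\Sigma^{2\ell}}P(x)\log\bigl(1+m^{2\ell}H(x)\bigr).$$

The logarithm lies between 0 and $O(\ell)$, and its mean under the uniform law is at most 1. By Lemma 4.1, $\mathbb E\Phi\le1+o(1)$.

Every context is uniformly distributed. So changing one row changes $P$ by $O(\ell/n)$ in total variation, and $\Phi$ by $O(\ell^2/n)$. The bounded differences inequality [12] gives

$$\mathbb P\{\Phi\ge\ell\epsilon_0\}\le e^{-\Omega(n/\ell^2)}.$$

By Hoeffding's inequality, the entropy rate of $M_F$ is at most $\bar h+\epsilon_0$, except with probability $e^{-\Omega(n)}$. If this bound holds and $H$ is $\epsilon_0$-good, then

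$$\Phi\ge\ell(\log m-\bar h-\epsilon_0)-D_{2\ell}[M_F\|H]\ge\ell\epsilon_0 .$$

Hence a hypothesis independent of $F$ is good with probability at most $q=e^{-\Omega(n/\ell^2)}$. By the data processing inequality, success with probability $1/2$ requires at least $\frac12\ln(1/q)-\ln2$ nats of mutual information. ∎

### 5.2 Strings of length $\ell+1$

With the short strings used in [2], the threshold disappears.

**Theorem 5.1** *Any learner that outputs an $\epsilon_0$-good hypothesis with probability at least $1/2$ from noisy strings of length $\ell+1$ needs $\Omega(n\,2^{\ell h_2(w)}/\ell^2)$ strings, even if $\bar h<C$.*

PROOF. With $*$ denoting convolution on $\mathbb Z_m$,

$$m^{\ell+1}P^*(y)-1=\sum_{c=c_2\cdots c_\ell}\ \prod_{i=2}^\ell w(y_i-c_i)\,\Bigl(m\,(p_c*w*w)(y_{\ell+1}-y_1)-1\Bigr).$$

The last factors are independent, have mean zero, and are at most $m$ in absolute value. So the expected $\chi^2$-divergence of $P^*$ from the uniform law is at most $m^22^{-(\ell-1)h_2(w)}$. This bounds the information in each string, and Lemma 5.2 applies. ∎

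## 6 Learning when noise can only rarely be removed

Above capacity, the argument of Section 3 fails because typical windows cannot be corrected. We apply a local form of it to the rare windows that can. The same argument covers the case below capacity. Throughout this section we assume the hypotheses of Theorem 4.2.

### 6.1 Lucky windows

**Lemma 6.1** *Let $A\ge1$ be fixed and put $\eta=\ell^{-A}$. There are a constant $B_0$, a length $K$ with $\ell<K=O(\ell)$, a pinned set $J$ with $|J|\le B_0\log\ell$, and for each table a set $\mathcal E$ of "lucky" pairs $(x,v)$, such that the following hold with probability at least $1-\eta$ over the table.*

1. *$P(\mathcal E)\ge\ell^{-B_0}2^{-\ell E}$.*
2. *Given $\mathcal E$, the final state $X_{K-\ell+1}\cdots X_K$ is uniform.*
3. *Given $\mathcal E$, with probability at least $1-\eta$ the pair $(x,v)$ satisfies $P(x\mid v)\ge1-\eta$.*
4. *Let $\Omega\subseteq\Sigma^{K+1}$ consist of the strings that agree with some lucky view at all but at most one position of $[1,K]\setminus J$. Then $P^*(\Omega)\le\ell^{B_0}2^{-\ell E}$.*

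(Proof in Appendix.)

Any source that reproduces the noisy probabilities on $\Omega$ must explain most lucky views in the same way as the target.

**Lemma 6.2** *There is a constant $B\ge B_0$ with the following property. Let the table satisfy Lemma 6.1, and let $Q$ be any law on $\Sigma^{K+1}$ with*

$$\|Q^*-P^*\|_\Omega\le\ell^{-B}2^{-\ell E}.\tag{6}$$

*Draw $(x,v)$ from $P$ given $\mathcal E$, and let $s$ be the final state of $x$. With probability at least $1-2\eta$, we have $Q(v)>0$ and*

$$Q(X_i\ne x_i\mid v)\le2\eta\quad\text{for all }i\le K,\qquad \mathrm{TV}\bigl(Q(X_{K+1}\in\cdot\mid v),\,\gamma(s,\cdot)\bigr)\le2\eta.\tag{7}$$

PROOF. Define

$$e(v)=\sum_{i\in[1,K]\setminus J}\ \sum_{a,\sigma}\bigl|(Q-P)(V=v,\ X_i=a,\ X_{K+1}=\sigma)\bigr|.$$

For each $i$, apply Lemma 2.1 with $D=J\cup\{i,K+1\}$. The letter $v_i$ enters only through the factor $w(v_i-a)$, which sums to 1. Summing over the lucky views gives

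$$\sum_ve(v)\le K\zeta^{|J|+2}\,\|Q^*-P^*\|_\Omega .$$

Since $\zeta^{|J|}=\ell^{O(1)}$, the right side is at most $\eta^2P(\mathcal E)$ if $B$ is large enough. The lucky views with $e(v)>\eta P(v)$ then have total probability at most $\eta P(\mathcal E)$.

So with conditional probability at least $1-2\eta$, both $e(v)\le\eta P(v)$ and $P(x\mid v)\ge1-\eta$. The first inequality implies that $Q(v)>0$. It also implies that, for each unpinned $i$, the laws of $(X_i,X_{K+1})$ given $v$ under $P$ and $Q$ are within $\eta$ in total variation. The second gives Equation (7) with $P$ in place of $Q$ and $\eta$ in place of $2\eta$. Together they give Equation (7), since there is no error at pinned positions. ∎

### 6.2 Sample size

We use Lemma 6.2 twice: first at high precision to locate the noise rate, and then to recover the next symbol probabilities.

PROOF OF THEOREM 4.2. Take $A=a+3$, and let $B,K,\Omega$ be given by Lemmas 6.1 and 6.2. Apply these lemmas again with $A'=A+2B+2$ to obtain $B',K',\Omega'$. With probability at least $1-\ell^{-a}$, the table satisfies both instances of Lemma 6.1 and the sample satisfies Lemma 3.1.

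Here $\log G=O(\ell)$ and $\kappa=O(n\ell)$, so

$$\mathrm{Hel}(Q_+^*,P^*)^2=O(\ell^{1-c}\,2^{-\ell E}).$$

Passing to prefixes does not increase Hellinger distance. For large $c$ we have $L>\max(K,K')$, and Equation (2) with property 4 gives

$$\|Q_+^*-P^*\|_{\Omega'}\le\ell^{-B'}2^{-\ell E},\qquad\|Q_+^*-P^*\|_\Omega\le\tfrac12\ell^{-B}2^{-\ell E}.\tag{8}$$

By the first inequality and Lemma 6.2, there is a view given which an unpinned symbol can be guessed under $Q_+$ with error at most $2\ell^{-A'}$. Lemma 3.2 yields $0\le\hat\nu-\nu\le\nu_+=O(\ell^{-A'})$.

Now let $Q$ be the clean law of $\hat M$ on $\Sigma^{K+1}$. The laws $Q^*$ and $Q_+^*$ arise from $Q$ through channels whose entries have ratios $1+O(\ell^{-A'})$. Thus $Q^*(y)=(1+O(\ell^{1-A'}))\,Q_+^*(y)$ for every $y$. Since $Q_+^*(\Omega)\le2\ell^B2^{-\ell E}$, the second inequality of (8) and the choice of $A'$ show that $Q$ satisfies Equation (6).

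Let $\hat\gamma$ be the next symbol function of $\hat M$, and let $(x,v)$ satisfy Equation (7). Under $Q$ and given $v$, the last $\ell$ symbols before time $K+1$ equal $s$ with probability at least $1-2\ell\eta$. Hence

$$\mathrm{TV}\bigl(\hat\gamma(s,\cdot),\gamma(s,\cdot)\bigr)\le(2\ell+2)\eta .$$

By property 2, this holds for at least a fraction $1-2\eta$ of all $s\in\Sigma^\ell$.

Both $M_F$ and $H$ start from a uniform string, and revealing that string can only increase relative entropy. The chain rule and Equation (1) therefore give, for every length $t$,

$$\frac{D_t[M_F\|H]}{t}\le\frac1n\sum_sD[\gamma(s,\cdot)\,\|\,\hat\gamma(s,\cdot)]\le(2\ell+4)\,\eta\log(eG)<\ell^{-a}.\qquad∎$$

## 7 Conclusion

We have shown that, for the symmetric channel,

- every stationary suffix automaton with small residual error can be learned with no exponential factor and no knowledge of the noise rate;
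- for the random chains of Definition 4.1, the exponential factor appears when the entropy rate passes capacity;
- for homogeneous chains, its exact exponent is given by Equation (4) as long as $h_2(p)+h_2(w)\le\log m$ and $\bar h\neq C$.

The following questions remain open here.

- The algorithm searches through exponentially many candidates. Can its sample size be reached in polynomial time?
- What is the exponent above capacity when $h_2(p)+h_2(w)>\log m$, or when $\Pi$ is not homogeneous? In these cases we prove only the lower bound. The same is true at $\bar h=C$.
- Does the threshold persist for random chains with nonuniform stationary distribution, and for channels with memory?

## References

[1] N. Alon, R. Yuster and U. Zwick. Color-coding. *Journal of the ACM*, **42:**844–856, 1995.

[2] D. Angluin and M. Csűrös. Learning Markov chains with variable memory length from noisy output. *COLT 97*, 298–308, 1997.

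[3] A. R. Barron and T. M. Cover. Minimum complexity density estimation. *IEEE Transactions on Information Theory*, **37:**1034–1054, 1991.

[4] J. J. Birch. Approximations for the entropy for functions of Markov chains. *Annals of Mathematical Statistics*, **33:**930–938, 1962.

[5] P. Collet, A. Galves and F. Leonardi. Random perturbations of stochastic chains with unbounded variable length memory. arXiv:0707.2796, 2007.

[6] T. M. Cover and J. A. Thomas. *Elements of Information Theory.* Wiley, New York, 1991.

[7] A. De, M. Saks and S. Tang. Noisy population recovery in polynomial time. *FOCS 2016*. arXiv:1602.07616.

[8] T. Dumont. Context tree estimation in variable length hidden Markov models. arXiv:1109.0392, 2011.

[9] N. L. Garcia and L. Moreira. Stochastically perturbed chains of variable memory. arXiv:1305.5747, 2013.

[10] S. W. Golomb. *Shift Register Sequences.* Holden-Day, San Francisco, 1967.

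[11] M. Hayashi. General nonasymptotic and asymptotic formulas in channel resolvability and identification capacity and their application to the wiretap channel. *IEEE Transactions on Information Theory*, **52:**1562–1575, 2006.

[12] C. McDiarmid. On the method of bounded differences. *Surveys in Combinatorics*, 148–188, 1989.

[13] A. Motahari, K. Ramchandran, D. Tse and N. Ma. Optimal DNA shotgun sequencing: noisy reads are as good as noiseless reads. arXiv:1304.2798, 2013.

[14] E. Romanov, T. Bendory and O. Ordentlich. On the role of channel capacity in learning Gaussian mixture models. *COLT 2022*. arXiv:2202.07707.

[15] D. Ron, Y. Singer and N. Tishby. The power of amnesia: learning probabilistic automata with variable memory length. *Machine Learning*, **25:**117–149, 1996.

[16] A. J. Viterbi. Error bounds for convolutional codes and an asymptotically optimum decoding algorithm. *IEEE Transactions on Information Theory*, **13:**260–269, 1967.

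[17] T. Weissman, E. Ordentlich, G. Seroussi, S. Verdú and M. J. Weinberger. Universal discrete denoising: known channel. *IEEE Transactions on Information Theory*, **51:**5–28, 2005.

## Appendix — proofs of the two main lemmas

PROOF OF LEMMA 5.1. Since $\rho_F\le\ln m$, we may assume $E>0$. Then $\lambda>0$, and $\varphi(\lambda/2)<0$ by strict convexity. Choose $K=O(\ell)$ with

$$e^{(K-\ell)\varphi(\lambda/2)}\le2^{-\ell E},\tag{9}$$

and pin the positions $J=[1,\ell]$.

*Step 1: replacing the infinite past by one state.* As in Birch's entropy bounds [4], we pass from the noisy past to a clean state. Fix the table and extend the stationary process to all integer times. Let $y=y_{\ell+1}\cdots y_{K+1}$ be an independent uniform string. For $i=0,1$ put

$$\Lambda_i=m^{K+i-\ell}\;\mathbb P\bigl\{Y_{\ell+1}\cdots Y_{K+i}=y_{\ell+1}\cdots y_{K+i}\bigm|Y_t,\ t\le\ell\bigr\}.$$

Let $\psi(u)=u\ln u-u+1$, so that $0\le\psi(u)\le(u-1)^2$. The chain rule for entropy gives

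$$\mathbb E\,\psi(\Lambda_0)=(K-\ell)\rho_F,\qquad\rho_F=\mathbb E\bigl[\Lambda_0\,\psi(\Lambda_1/\Lambda_0)\bigr]\le\mathbb E\,\frac{(\Lambda_1-\Lambda_0)^2}{\Lambda_0}.$$

Also $|\Lambda_1-\Lambda_0|\le m\Lambda_0$. Put $\tau=1/(14m^2K)$. Since $\psi\ge1/7$ on $[0,1/2]$, the event $\Lambda_0\le\tau$ has probability at most $7K\rho_F$. It contributes at most $m^2\tau\cdot7K\rho_F=\rho_F/2$ to the last expectation.

Let $\mathrm{hub}(u)$ equal $u^2$ for $|u|\le1$ and $2|u|-1$ otherwise. This function is convex, and

$$\min(u^2,|u|)\le\mathrm{hub}(u),\qquad\mathrm{hub}(u+u')\le u^2+2|u'|.$$

When $\Lambda_0>\tau$, the integrand is at most $\tau^{-1}\mathrm{hub}(\Lambda_1-\Lambda_0)$. Hence $\rho_F\le2\tau^{-1}\,\mathbb E\,\mathrm{hub}(\Lambda_1-\Lambda_0)$.

Given the state $X_1\cdots X_\ell$, the future is independent of the noisy past. So $\Lambda_1-\Lambda_0$ is the conditional mean, given $y$ and that past, of

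$$\Delta=\sum_xm^KP(x,v)\,\Xi(x),\qquad\Xi(x)=m\,(p_{c_{K+1}(x)}*w)(y_{K+1}-x_{K+1-\ell})-1,$$

where $v=X_1\cdots X_\ell\,y_{\ell+1}\cdots y_K$. By Jensen's inequality,

$$\rho_F\le28m^2K\;\mathbb E\,\mathrm{hub}(\Delta).\tag{10}$$

Here $(v,y_{K+1})$ is uniform on $\Sigma^{K+1}$ for every table. From now on we also average over the table. Note that $|\Xi(x)|\le m$, and that $\Xi(x)$ has mean zero over the row it uses.

*Step 2: truncation.* For a pair $(x,v)$, let $\Gamma$ be the sum of $R(\mathcal I)$ over all patterns whose first interval contains $[1,\ell]$ and whose last interval contains $K$. We claim that, for $(X,V)$ drawn from $P$,

$$\mathbb E\bigl[\mathbf 1\{X\text{ simple}\}\min(1,\Gamma)\bigr]\le\ell^{O(1)}2^{-\ell E}.\tag{11}$$

By Lemma 4.1, we may treat the $W_t$ as independent copies of $W$. Disjoint intervals then have independent scores. The first interval has $\mathbb ER(I)^\lambda=e^{(|I|-\ell)\varphi(\lambda)}\le1$. Any other interval avoids $J$, and has

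$$\mathbb ER(I)^\lambda=e^{\max(|I|-\ell,0)\,\varphi(\lambda)}\,2^{-E\min(|I|,\ell)}\le2^{-(\ell-1)E}.$$

Use $\min(1,u)\le u^\lambda$ for patterns with at least two intervals. For the pattern $\{[1,K]\}$, use $\min(1,u)\le u^{\lambda/2}$ and Equation (9). Summing over the $\ell^{O(1)}$ patterns proves Equation (11).

Let $q=\lceil\ell E/\log m\rceil$. Since $E<\log m$, we have $\ell-q=\Omega(\ell)$. Call $x$ *regular* if no string of length $q$ occurs twice in it. Call $(x,v)$ *good* if $x$ is regular and $\Gamma\le1$. Split the sum as $\Delta=\Delta_{\rm good}+\Delta_{\rm bad}$. By Lemma 4.1 and Equation (11),

$$\mathbb E|\Delta_{\rm bad}|\le m\,\mathbb P\{(X,V)\text{ is not good}\}\le\ell^{O(1)}2^{-\ell E}.\tag{12}$$

*Step 3: aligning the paths.* Two paths may use the same row at different times. We exclude this by color-coding [1].

Mark the multiples of $\ell-q$ in $[1,K-q+1]$. There are $r=O(1)$ marks. Color the strings in $\Sigma^q$ independently, using each mark as a color with probability $1/K$ and using color 0 otherwise. A regular $x$ *fits* the coloring $\chi$ if, for every $i$, its substring of length $q$ starting at $i$ has color $i$ when $i$ is marked and color 0 when it is not. Every regular string fits with the same probability

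$$\pi=K^{-r}(1-r/K)^{K-q+1-r}\ge\ell^{-O(1)}.$$

Each context contains a substring of length $q$ that starts at a mark, and the color of this substring reveals its position. So any two strings that fit the same coloring are aligned.

Let $\Delta_\chi$ be the part of $\Delta_{\rm good}$ coming from strings that fit $\chi$. Then $\Delta_{\rm good}=\pi^{-1}\mathbb E_\chi\Delta_\chi$, and therefore

$$\mathbb E\Delta_{\rm good}^2\le\pi^{-2}\max_\chi\mathbb E\Delta_\chi^2.\tag{13}$$

*Step 4: the second moment.* Expand $\Delta_\chi^2$ as a sum over $x,x'$. Suppose that $c_{K+1}(x)\ne c_{K+1}(x')$. The two strings are simple and aligned, so the row at $c_{K+1}(x)$ enters the term only through $\Xi(x)$. The term then has mean zero.

In the remaining terms, bound $|\Xi(x)\Xi(x')|$ by $m^2$ and drop the condition $\Gamma\le1$ for $x'$. The string $x'$ agrees with $x$ on $J$ and on the last context, so its pattern is among those counted in $\Gamma$. Whether $(x,v)$ is good depends on the table only through the rows of $x$. Lemma 4.2 thus gives

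$$\mathbb E\Delta_\chi^2\le O(1)\;\mathbb E\sum_{(x,v)\text{ good}}P(x,v)\,\Gamma\le\ell^{O(1)}2^{-\ell E},$$

where the last step is Equation (11). Since $\mathrm{hub}(\Delta)\le\Delta_{\rm good}^2+2|\Delta_{\rm bad}|$, Equations (10), (12) and (13) finish the proof. ∎

PROOF OF LEMMA 6.1. Define the *tilted law* by reweighting independent copies of $W$ and $Z$ in proportion to $W^\lambda$ and $w(Z)^\lambda$. Below capacity $\lambda=0$, and nothing changes. In the homogeneous case, the innovations and the noise receive laws proportional to $p^{1+\lambda}$ and $w^{1+\lambda}$.

Let $\mu_p$ and $\mu_w$ be the tilted means of $\ln W$ and $\ln w(Z)$. Then $\mu_w<0$ and $\mu=\mu_p+\mu_w=\varphi'(\lambda)>0$. Put $\alpha=\mu_p/\mu>1$. Both logarithms have exponential moments near zero, since $W\le m$ and $\mathbb EW^{-1}\le1$. So Chernoff bounds apply to them.

*Step 1: parameters.* We shall have $K\le3\alpha\ell$. Choose $c_0$ so that, for such $K$, the number of patterns times $m^{2K/(\ell-1)}$ is at most $\ell^{c_0}$. Put

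$$T=(c_0+4A)\ln\ell,\qquad j=\lceil c_1\ln\ell\rceil,$$

where $c_1$ is a sufficiently large constant depending on $A$.

The set $J$ consists of $\lceil6\alpha\rceil+1$ evenly spaced blocks of length $j$, the first starting at 1 and the last ending at $K$. Its size $b=O(\log\ell)$ does not depend on the exact value of $K$. Every interval of length $\ell-1$ in $[1,K]$ contains a whole block.

*Step 2: the lucky set.* Below capacity, take $K=\lceil2\alpha\ell\rceil$ and let every pair be lucky. Since $E=0$, properties 1, 2 and 4 are immediate.

Above capacity, fix letter counts for the $K-\ell$ innovations and for the $K-b$ unpinned noise symbols, each differing by less than 1 from its tilted expectation. A pair is lucky if it has these counts. All lucky pairs have the same score $R=R([1,K])$, and

$$\ln R=(K-\ell)\mu_p+(K-b)\mu_w+O(1).$$

We can therefore choose $K=\alpha\ell+O(\log\ell)$ so that $T\le\ln R\le T+O(1)$.

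By the method of types [6], the prescribed counts have tilted probability at least $\ell^{-3m}$. On lucky pairs, the ratio of tilted to true probability is

$$R^\lambda\,e^{-(K-\ell)\varphi(\lambda)}\,2^{(\ell-b)E}=R^\lambda\,2^{(\ell-b)E}.$$

Thus $P(\mathcal E)$ does not depend on the table and is within a factor $\ell^{O(1)}$ of $2^{-\ell E}$. This proves property 1.

Being lucky is independent of the initial state, and for fixed innovations Equation (3) permutes the states. This proves property 2.

Each lucky pair has probability $m^{-K}R\ge m^{-K}$, so there are at most $m^KP(\mathcal E)$ of them. The uniform measure of $\Omega$ is then at most $Km^{b+1}P(\mathcal E)$. Apply the inequality $u\le\psi(u)+2$ to $u=m^{K+1}P^*(y)$ and sum over $\Omega$. We obtain

$$P^*(\Omega)\le(K+1)\rho_F+2Km^{b+1}P(\mathcal E).$$

By Lemma 5.1 and Markov's inequality, property 4 holds for a suitable $B_0$, except with probability $\eta^2$.

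*Step 3: decoding.* We treat both cases together. Draw the table, and then $(x,v)$ from $P$ given $\mathcal E$. We bound the probabilities of four events.

**(a)** *Some string of length $j$ occurs twice in $x$.* By Lemma 4.1, this has probability at most $K^2m^{-j}\le\eta^3$.

Outside (a), the string $x$ is simple, and every $x'$ with $x'_J=x_J$ is aligned with it. Indeed, each context of $x'$ contains a pinned block, and the content of that block occurs only once in $x$.

**(b)** *The pattern $\mathcal I$ of some $x'\ne x$ with $x'_J=x_J$ has $R(\mathcal I)>e^{-T}R([1,K])$.*

For the empty pattern, this is impossible above capacity. Below capacity, Lemma 4.1 lets us treat the $W_t$ as independent outside (a). Then $\ln R([1,K])$ has mean at least $K\mu-\ell\mu_p\ge\ell\mu_p$, and is less than $T$ with probability $e^{-\Omega(\ell)}$.

Now let $\mathcal I$ have $k\ge1$ intervals, leaving $u\ge1$ positions uncovered. The difference $\ln R([1,K])-\ln R(\mathcal I)$ is a sum of $d$ terms $\ln W_t$ and at most $u$ terms $\ln w(z_i)$, where

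$$d=K-\ell-\sum_{I\in\mathcal I}\max(|I|-\ell,0)\ge u-1+(k-1)(\ell-1).$$

In particular $u\le d+1$. If $k=1$, the interval is bounded by a disagreement on at least one side. It then misses that position and a whole end block, so $u\ge j+1$. Hence $d\ge j$ for every $k\ge1$.

The terms $\ln w(z_i)$ are negative. So under the tilted law the sum has mean at least $d\mu-O(1)$, and it is less than $d\mu/2$ with probability $e^{-\Omega(j)}$. Above capacity, the law of the innovations and noise given $\mathcal E$ is the tilted law conditioned on the counts. This conditioning costs a factor at most $\ell^{3m}$. For large $c_1$ we have $j\mu/2\ge T$. A union bound over the patterns shows that (b) occurs outside (a) with probability at most $\eta^3$.

**(c)** *The sum of $P(x',v)$ over simple $x'\ne x$ exceeds $\frac\eta2P(x,v)$.* Condition on $(x,v)$ and on the rows of $x$, outside (a) and (b). The other rows keep their original law. By Lemma 4.2, the sum has conditional mean at most

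$$\ell^{c_0}e^{-T}P(x,v)=\eta^4P(x,v).$$

So (c) has conditional probability at most $2\eta^3$.

**(d)** *$P(X\text{ is not simple}\mid v)>\eta/2$.* Without the conditioning on $\mathcal E$, this has probability at most $2K^2m^{1-\ell}/\eta$, by Lemma 4.1 and Markov's inequality. The conditioning multiplies the bound by at most $\ell^{B_0}2^{\ell E}$. Since $E<\log m$, the result is less than $\eta^3$.

Outside these four events, $P(x\mid v)\ge1-\eta$. Their union has probability $O(\eta^3)$. By Markov's inequality, property 3 fails with probability $O(\eta^2)$ over the table. Together with the exception for property 4, this is less than $\eta$. ∎
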